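\documentclass[journal,10pt,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\DeclareMathOperator{\diag}{diag}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Limiting Behavior of the Discrete-Time Networked SEIR Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Vrabac, Stern, and Par\'e on the limiting behavior of the discrete-time networked SEIR model. Assume their bounds on the step size, an irreducible infection matrix, and an initial state with susceptibles at every node and infection at some node. Then the dominant eigenvalue of the transition matrix decreases to a limit $\lambda\in(0,1)$, and every exposed and infected level tends to zero with successive ratios converging to $\lambda$. The proof compares the trajectory with the powers of a single matrix, and uses no case distinction, linearization, or Lyapunov theory.
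\end{abstract}

\section{Introduction}

An outbreak that confers immunity uses up the susceptible population on which it depends. When it spreads among connected communities, one wants to know whether the network as a whole ends up strictly below the epidemic threshold, and how fast the infection then disappears from each community. For the discrete-time networked SEIR model, these questions are the subject of the main theorem of Vrabac, Stern, and Par\'e \cite[Theorem~2]{vsp}.

In this work we prove all five parts of that theorem by a simpler route. The transition matrices $M_k$ of the exposed and infected levels decrease to a matrix $M$ with spectral radius $\lambda$. The trajectory tends to zero while dominating the trajectory generated by $M$, which forces $\lambda<1$. A product of a fixed number of consecutive matrices $M_k$ approaches a power of $M$, which makes $\lambda$ the exact rate of decay at every node. We use no lemma from \cite{vsp}, and the only results we quote are textbook facts about constant matrices.

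Earlier analyses of the networked SIR model are given in \cite{mei} for continuous time and in \cite{hota} for discrete time. The SEIR model with several transportation networks is studied further in \cite{lcss}, and steady states of continuous-time models are treated by positive feedback methods in \cite{khong}. The closest argument is that of Almeida et al.\ \cite[Lemmas~3.2 and~3.3]{almeida} for a continuous-time SEIR model in a heterogeneous population. Two of the ideas below appear there: using monotone sums of compartments, and bounding the susceptible levels from below by their limits. The second also appears in one case of the proof in \cite{vsp}. Ratio limits for products of nonnegative matrices are a known phenomenon as well \cite[Ch.~3]{seneta}, \cite{pituk}, but we derive the one we need directly. Our contribution is the resulting short and complete proof.

Section~\ref{sec:model} recalls the model and shows that it is well defined. Section~\ref{sec:analysis} contains the theorem, its proof, a comparison with earlier proofs, and two variants of the model. Section~\ref{sec:con} concludes.

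\subsection{Notation}

Let $[n]=\{1,\dots,n\}$, and let $\0$ and $\1$ be the all-zero and all-one arrays. Inequalities and absolute values of vectors and matrices are entrywise, and $X\ll Y$ means strict inequality in every entry. The spectral radius of $X$ is $\rho(X)$. Superscripts on $s,e,p,r,z,\iota$ are time indices, while superscripts on matrices and on $\lambda$ are powers.

The graph of a square matrix $X\ge\0$ has an edge $j\to i$ whenever $x_{ij}>0$. We call $X$ irreducible if, for all $i$ and $j$, this graph has a walk of positive length from $j$ to $i$.\footnote{Thus the $1\times1$ zero matrix is reducible, as in \cite{varga}. The theorem in \cite{vsp} requires this convention. Otherwise $n=h=a_{11}=1$, $(\beta_1^E,\beta_1,\sigma_1,\gamma_1)=(0.8,0,0.1,0.5)$, and $s^0=p^0=1/2$ would be allowed, and would give $\rho(M_k)=1.3$ for all $k$.}

\section{Networked SEIR Model}\label{sec:model}

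Let $A=[a_{ij}]$ be the weighted adjacency matrix of a network on $n$ nodes, and let $h>0$ be the step size. In the model of \cite{vsp}, the susceptible, exposed, infected, and removed levels of node $i$ satisfy
\begin{subequations}\label{eq:seir}
\begin{align}
s_i^{k+1} &= (1-h\iota_i^k)\,s_i^k, \label{eq:s}\\
e_i^{k+1} &= (1-h\sigma_i)\,e_i^k + h\iota_i^k s_i^k, \\
p_i^{k+1} &= (1-h\gamma_i)\,p_i^k + h\sigma_i e_i^k, \\
r_i^{k+1} &= r_i^k + h\gamma_i p_i^k,
\end{align}
\end{subequations}
where
\begin{equation}\label{eq:iota}
\iota^k = B^EAe^k+BAp^k, \qquad B^E=\diag(\beta_i^E),\qquad B=\diag(\beta_i).
\end{equation}
We also write $\sigma=\diag(\sigma_i)$ and $\gamma=\diag(\gamma_i)$. The standing conditions of \cite{vsp} on the parameters and the initial state are collected below.

\begin{assumption}\label{assm}
The numbers $\beta_i^E$, $\beta_i$, $a_{ij}$ are nonnegative. At each node $i$,
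\[
0<h\gamma_i<1,\qquad 0<h\sigma_i\le1,\qquad h(\beta_i^E+\beta_i)\sum_{j}a_{ij}<1,
\]
and the levels $s_i^0,e_i^0,p_i^0,r_i^0$ are nonnegative with sum one.
\end{assumption}

\begin{lemma}\label{lem}
Under Assumption~\ref{assm}, at every time $k\ge0$ the four levels of each node $i$ are nonnegative with sum one, and $0\le h\iota_i^k<1$.
\end{lemma}

\begin{proof}
If the levels have this property at time $k$, then $0\le h\iota_i^k\le h(\beta_i^E+\beta_i)\sum_j a_{ij}<1$. Hence \eqref{eq:seir} passes a fraction in $[0,1]$ of each of the first three levels to the next one. This preserves nonnegativity and the sum, and the claim follows by induction.
\end{proof}

\section{Analysis of the Model}\label{sec:analysis}

We use two standard facts about square matrices $X\ge\0$; see \cite[Ch.~8 and App.~D]{horn}.
\begin{itemize}
\item[(F1)] The number $\rho(X)$ is an eigenvalue of $X$, called its dominant eigenvalue. It is a continuous and nondecreasing function of the entries of $X$.
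\item[(F2)] (Perron--Frobenius) If $X$ is irreducible and has a positive diagonal entry, so that it is primitive, then $\rho(X)>0$ and $\rho(X)^{-m}X^m$ converges to a matrix $L\gg\0$ as $m\to\infty$.
\end{itemize}

\subsection{SEIR Model}

The middle two equations of \eqref{eq:seir} read $z^{k+1}=M_kz^k$, where
\begin{equation}\label{eq:M}
z^k=\begin{bmatrix}e^k\\ p^k\end{bmatrix},\qquad
M_k=\begin{bmatrix} I-h\sigma+h\diag(s^k)B^EA & h\diag(s^k)BA\\ h\sigma & I-h\gamma\end{bmatrix}.
\end{equation}
The following is \cite[Theorem~2]{vsp}, with the parts numbered as they are there. Linear convergence is meant in the strong sense of \cite{vsp,hota}: the ratio of successive terms has a limit, and the limit is less than one. We prove this both for each node and in norm. We also allow $z^0\ne\0$ where \cite{vsp} asks for $p^0\ne\0$.

\begin{theorem}\label{thm}
Let \eqref{eq:seir}--\eqref{eq:iota} satisfy Assumption~\ref{assm}, with $BA$ irreducible, $s^0\gg\0$, and $z^0\ne\0$. The following hold for every $i\in[n]$.
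\begin{enumerate}
\item[1)] $s_i^{k+1}\le s_i^k$ for all $k\ge0$.
\item[2)] $e_i^k\to0$ and $p_i^k\to0$.
\item[3)] $\rho(M_{k+1})\le\rho(M_k)$ for all $k\ge0$.
\item[4)] $\rho(M_k)$ converges to some $\lambda\in(0,1)$. In particular, $\rho(M_k)<1$ for all large $k$.
\item[5)] The levels $e_i^k$ and $p_i^k$ are positive for all large $k$ and converge linearly to zero. More precisely, in any norm,
\[
\lim_{k\to\infty}\frac{e_i^{k+1}}{e_i^k}
=\lim_{k\to\infty}\frac{p_i^{k+1}}{p_i^k}
=\lim_{k\to\infty}\frac{\|p^{k+1}\|}{\|p^k\|}=\lambda .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1) This is immediate from \eqref{eq:s} and Lemma~\ref{lem}.

2) The bounded sequences $p_i^k+r_i^k$ and $r_i^k$ have the nonnegative increments $h\sigma_ie_i^k$ and $h\gamma_ip_i^k$. Hence $\sum_k e_i^k$ and $\sum_k p_i^k$ converge, and their terms tend to zero.

3) By 1) and Assumption~\ref{assm}, $\0\le M_{k+1}\le M_k$. Apply (F1).

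4) The convergent series in 2) give $\sum_k\iota_i^k<\infty$. Since $0\le h\iota_i^k<1$,
\[
s_i^*:=\lim_{k\to\infty}s_i^k=s_i^0\prod_{k\ge0}(1-h\iota_i^k)>0 .
\]
Thus $M_k$ decreases to the matrix $M$ obtained by putting $s^*$ in place of $s^k$ in \eqref{eq:M}. Label the vertices of its graph $E_1,\dots,E_n,P_1,\dots,P_n$. There are edges $E_j\to P_j$ for all $j$, and $P_j\to E_i$ whenever $\beta_ia_{ij}>0$. A walk from $j$ to $i$ in the graph of $BA$ therefore lifts to a walk $E_j\to P_j\to\dots\to E_i\to P_i$, so $M$ is irreducible. Its diagonal entries $1-h\gamma_j$ are positive. By (F2), $\lambda:=\rho(M)>0$ and $\lambda^{-m}M^m\to L\gg\0$.

Because $M_k\ge M$ for every $k$,
\begin{equation}\label{eq:lower}
\lambda^{-k}z^k\ \ge\ \lambda^{-k}M^kz^0\ \longrightarrow\ Lz^0\gg\0 .
\end{equation}
Since $z^k\to\0$, this forces $\lambda<1$. By (F1), $\rho(M_k)\to\lambda$.

5) By \eqref{eq:lower}, $z^k\gg\0$ for all large $k$. Let $\varepsilon>0$. As $m\to\infty$, we have $\lambda^{-m}(M-\lambda I)M^m\to\lambda L-\lambda L=\0$, whereas $\lambda^{-m}M^m\to L\gg\0$. So we can fix $m\ge1$ with
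\[
|(M-\lambda I)M^m|\ll\varepsilon M^m .
\]
As $k\to\infty$, the product $W_k:=M_{k-1}\cdots M_{k-m}$ of $m$ factors tends to $M^m$. The inequality above is strict, so $|(M_k-\lambda I)W_k|\le\varepsilon W_k$ for all large $k$. Multiplying by $z^{k-m}\ge\0$ and using $W_kz^{k-m}=z^k$, we obtain
\begin{equation}\label{eq:ratio}
|z^{k+1}-\lambda z^k|\le\varepsilon z^k\qquad\text{for all large }k .
\end{equation}
As $\varepsilon$ is arbitrary, this gives the first two limits. It also gives $\|p^{k+1}-\lambda p^k\|=o(\|p^k\|)$ in the maximum norm, hence in every norm, and the third limit follows.
\end{proof}

Part 3) is the monotonicity proved in \cite{vsp}. Under the hypothesis made there that some $p_j^0>0$, it is in fact strict. Choose $i$ with $\beta_ia_{ij}>0$. Since $p_j^k\ge(1-h\gamma_j)^kp_j^0>0$, we have $\iota_i^k>0$, so the entry $hs_i^k\beta_ia_{ij}$ of $M_k$ drops at every step. Each $M_k\ge M$ is irreducible, and the spectral radius of an irreducible nonnegative matrix is strictly increasing in each entry \cite[Theorem~2.7]{varga}.

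\subsection{Comparison with Earlier Proofs}

Most of the proof in \cite{vsp} is devoted to part 4). It first separates the cases $s^*=\0$ and $s^*\ne\0$. In the second case it introduces error coordinates, excludes $\lambda>1$ by linearization and Lyapunov's indirect method, and excludes $\lambda=1$ with a perturbation matrix and a left eigenvector $w$. Once $M$ is known to be primitive, the single line \eqref{eq:lower} replaces all three cases. It also bypasses two points that need more justification on that route: an unstable equilibrium can still attract a particular trajectory, and the eigenvector argument requires $w^\top z^k>0$ for some $k$.

For part 5), the proof in \cite{vsp} equates a ratio of successive norms with the dominant eigenvalue of $M_k$. Such an identity does not hold for general vectors, and the decay bounds that follow from 4) alone do not show that the ratio converges. Estimate \eqref{eq:ratio} supplies this step from the same limit $\lambda^{-m}M^m\to L$ that gave 4). This is why we use the Perron--Frobenius theorem in the form (F2) instead of its eigenvector form.

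The continuous-time proof in \cite{almeida} obtains the analogue of 4) by testing against an adjoint eigenfunction of the next-generation operator. It then constructs a second weighted functional, tunes two parameters, and applies Gronwall's lemma to get an exponential upper bound. The proof above needs no auxiliary operator or functional, and it yields the exact rate.

\subsection{Transportation Networks and the SIR Model}

The transportation model in \cite{vsp} adds to \eqref{eq:iota} terms of the same form, one pair for each network. The result is $\iota^k=Fe^k+Gp^k$ for matrices $F,G\ge\0$. Suppose that $h(F+G)\1\ll\1$ and that $G$ is irreducible, and keep the hypotheses on $\sigma$, $\gamma$, and the initial state. Nothing else about $B^EA$ and $BA$ was used above, so Lemma~\ref{lem} and Theorem~\ref{thm} hold with $F$ and $G$ in their place.

The argument also proves the SIR theorem of \cite{hota} in the form quoted as \cite[Theorem~1]{vsp}. In that model there is no exposed level, $\iota^k=BAp^k$, and
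\[
p^{k+1}=M_kp^k,\qquad M_k=I-h\gamma+h\diag(s^k)BA .
\]
Assume that $BA\ge\0$ is irreducible, $hBA\1\ll\1$, and $0<h\gamma_i<1$ for all $i$. Assume also that the initial levels at each node are nonnegative with sum one, that $s^0\gg\0$, and that $p^0\ne\0$. As before, the increments of $r^k$ show that $\sum_kp^k$ converges, so $s^*\gg\0$. The limit $M$ is then irreducible with positive diagonal, and the rest of the proof applies with $z^k=p^k$.

\section{Conclusion}\label{sec:con}

Under the hypotheses of Theorem~\ref{thm}, the limiting behavior of the networked SEIR model follows from the summability of the exposed and infected levels and one application of the Perron--Frobenius theorem. Comparing the whole trajectory with the powers of the limiting matrix shows that the network ends strictly below the threshold. Comparing them over a window of fixed length gives the common rate of linear convergence.

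\begin{thebibliography}{10}

\bibitem{vsp}
D.~Vrabac, R.~Stern, and P.~E. Par\'e, ``Analysis and estimation of networked SIR \& SEIR models with transportation networks,'' \emph{arXiv preprint arXiv:2011.11739}, 2020.

\bibitem{mei}
W.~Mei, S.~Mohagheghi, S.~Zampieri, and F.~Bullo, ``On the dynamics of deterministic epidemic propagation over networks,'' \emph{Annual Reviews in Control}, vol.~44, pp. 116--128, 2017.

\bibitem{hota}
A.~R. Hota, J.~Godbole, and P.~E. Par\'e, ``A closed-loop framework for inference, prediction and control of SIR epidemics on networks,'' \emph{arXiv preprint arXiv:2006.16185}, 2020.

\bibitem{lcss}
D.~Vrabac, M.~Shang, B.~Butler, J.~Pham, R.~Stern, and P.~E. Par\'e, ``Capturing the effects of transportation on the spread of COVID-19 with a multi-networked SEIR model,'' \emph{IEEE Control Systems Letters}, vol.~6, pp. 103--108, 2022.

\bibitem{khong}
S.~Z. Khong and L.~Su, ``Steady-state analysis of networked epidemic models,'' \emph{arXiv preprint arXiv:2305.19023}, 2023.

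\bibitem{almeida}
L.~Almeida, P.-A. Bliman, G.~Nadin, B.~Perthame, and N.~Vauchelet, ``Final size and convergence rate for an epidemic in heterogeneous population,'' \emph{arXiv preprint arXiv:2010.15410}, 2020.

\bibitem{seneta}
E.~Seneta, \emph{Non-negative Matrices and Markov Chains}, 2nd~ed. Springer, 1981.

\bibitem{pituk}
M.~Pituk, ``A link between the Perron--Frobenius theorem and Perron's theorem for difference equations,'' \emph{Linear Algebra and its Applications}, vol.~434, pp. 490--500, 2011.

\bibitem{varga}
R.~S. Varga, \emph{Matrix Iterative Analysis}, 2nd~ed. Springer, 2000.

\bibitem{horn}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge University Press, 2012.

\end{thebibliography}

\end{document}
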